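# POPOV'S ALGORITHM AND ORACLE COMPLEXITY FOR MULTI-MARKET EQUILIBRIUM PROBLEMS: A CLASSIFICATION OF IRREDUCIBLE SMOOTH GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix a game with $C^3$ costs and a strongly connected interaction graph. Let it be played on $k$ markets at once, each player having a private convex feasible set, a private convex cost and a private unit of account. We determine the games for which the resulting first-order equilibrium problems can always be solved. The inertial Popov subgradient extragradient algorithm, with small steps and inertia below $1/3$, succeeds on all of them if and only if the game is weighted monotone or a weighted potential game. For normalized data, some algorithm finds $\varepsilon$-equilibria with $\mathrm{poly}(k/\varepsilon)$ queries to the private costs if and only if the game is weighted monotone or is a weighted zero-sum game between two teams, one of which is empty or faces a convex problem. For every other game, randomized algorithms need $2^{k^c}$ queries in the worst case, where $c>0$ depends on the game. Explicit criteria are derived for Nash–Cournot models.

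**AMS Subject Classification:** 65K15, 47H05, 91A10, 68Q17

**Key Words:** equilibrium problems; Popov's algorithm; monotone games; potential games; oracle complexity; Nash–Cournot model

## 1. Introduction

Nash equilibria are a main motivation for the equilibrium problem of Blum and Oettli [2]. An inexpensive method for this problem is Popov's scheme [3]. Malitsky and Semenov [5] combined it with the half-space step of Censor, Gibali and Reich [4], and Liu and Kong [6] extended the combination to bifunctions.

In 2020, Wairojjana et al. [1] added inertia, relaxation and an adaptive step size. Their theorem assumes pseudomonotonicity, and their example is a Nash–Cournot market with prices $P_i(S)=\phi_i-\psi_iS$, private costs $t_i$ and private feasible sets $K_i$. When the slopes $\psi_i$ differ, this market need not be monotone, although it is always a weighted potential game. Two unrelated reasons for convergence thus meet in one example. This raises the question whether there are others, and whether a different algorithm could reach further.

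Three tractable classes are well known: Rosen's weighted monotone games [7], weighted potential games [8], and nonconvex–concave zero-sum games, which include adversarial team games [9, 10]. In the other direction, there are games that defeat uncoupled dynamics [11], and hardness results for fixed points [12, 13], polymatrix games [25] and min-max problems [14, 15, 16]. Hajiaghayi and Mahdavi [17] find complexity thresholds for network Cournot competition in terms of degree and market size. These negative results construct difficult members of a chosen class. They do not show that every interaction outside the known classes is difficult.

The purpose of this paper is to prove such a converse. We fix an arbitrary irreducible $C^3$ game and let it be played on several markets, as in multimarket oligopoly [18]. The players' convex feasible sets, convex private costs and units of account are arbitrary. No constraint couples different players. Theorems 3.1 and 4.1 give the following classification, in which the last column refers to normalized data.

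| Base game | Popov's algorithm, small steps | Worst-case queries |
|---|---|---|
| weighted monotone or weighted potential | always succeeds | polynomial |
| any other adversarial team game | fails on some instance | polynomial |
| every remaining game | fails on some instance | at least $2^{k^c}$ |

The positive statements use standard arguments [9, 21]. The new part is necessity, which rests on Lemma 3.5. The separation step in that lemma follows the theory of diagonal stability [19]. The idea that taking copies makes a scaling condition necessary comes from robust control [20]. Lemma 4.1 is a version of the min-max construction of Bernasconi, Castiglioni, Celli and Hollender [15, 16], and we include a proof of the form that we need.

Section 2 collects definitions and known results. Section 3 characterizes the games solved by Popov's algorithm. Section 4 treats arbitrary algorithms, and Section 5 applies the results to Nash–Cournot models.

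## 2. Background

A *base game* has players $i=1,\dots,N$, sets $X_i\subset\mathbb R^{m_i}$ and costs $\theta_i$ defined near $X=\prod_iX_i$. Let $A(x)$ be the matrix with blocks
$$A_{ij}(x)=D_{x_j}\nabla_{x_i}\theta_i(x).$$

**Assumption 2.1.** Unless stated otherwise, the following conditions hold:

(a1) each $X_i$ is compact and convex with nonempty interior;

(a2) each $\theta_i$ is of class $C^3$;

(a3) the game is *irreducible*: for every nonempty proper set $I$ of players, there are $i\in I$ and $j\notin I$ with $A_{ij}\not\equiv0$ on $X$.

For $w\in\mathbb R^N$, let $W$ be the map that multiplies the variables of player $i$ by $w_i$. The base game is called

(R) *weighted monotone* if, for some $w>0$, $\langle WA(x)v,v\rangle\ge0$ for all $x\in X$ and all $v$;

(P) a *weighted potential game* if, for some $w>0$, $WA(x)$ is symmetric for all $x\in X$;

(T) an *adversarial team game* if, for some $w$ with nonzero entries and all $x\in X$, $WA(x)$ is symmetric and $\langle WA(x)v,v\rangle\le0$ for every $v$ supported on the players with $w_i<0$.

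Thus (P) implies (T). Under (T), the players with $w_i>0$ minimize a common function. The others maximize it, and it is jointly concave in their variables.

A *multi-market problem* consists of an integer $k\geq1$, nonempty closed convex sets $K_i\subset X_i^k$, functions $t_i$ that are convex on $K_i$ and $C^2$ near it, and numbers $\gamma_i>0$. Player $i$ chooses $x_i=(x_i^1,\dots,x_i^k)\in K_i$ and pays
$$J_i(x)=\gamma_i\Big(\sum_{l=1}^k\theta_i(x^l)+t_i(x_i)\Big).$$
Put $K=\prod_iK_i$ and $F=(\nabla_{x_i}J_i)_i$. The equilibrium problem is
$$\text{find }x^*\in K\text{ such that }f(x^*,y):=\langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in K.\tag{EP}$$
A solution exists because $K$ is compact and convex. If each $\theta_i$ is convex in $x_i$, the solutions are exactly the Nash equilibria. The factors $\gamma_i$ do not change the solutions; they act as private step sizes. With $N_K$ the normal cone, we put
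$$\operatorname{res}(x)=\operatorname{dist}(0,F(x)+N_K(x)),$$
and call $x\in K$ an *$\varepsilon$-equilibrium* if $\operatorname{res}(x)\le\varepsilon$.

**Note:** Replace the weights $w_i$ by $w_i/\gamma_i$. Under (R), $WF$ is then monotone on $K$. Under (T), $WF=\nabla\Phi$ on $K$, with $\Phi$ concave in the variables of the players with $w_i<0$. Since $K$ is a product, $WN_K(x)=N_K(x)$ whenever $w>0$.

A *P-matrix* is a real square matrix whose principal minors are all positive.

**Lemma 2.1.** ([22, 23]) *If $M$ is a P-matrix, there is $c>0$ such that $\max_\alpha u_\alpha(Mu)_\alpha\ge c\|u\|_\infty^2$ for all $u$. There is also a positive diagonal matrix $D$ such that all eigenvalues of $DM$ have positive real part.*

**Lemma 2.2.** ([24]) *Let $F$ be Lipschitz on a compact convex set $K$. The inclusion $\dot x\in-F(x)-N_K(x)$ generates a continuous semiflow $\mathcal S_t$ on $K$ with Lipschitz trajectories. For almost every $t$, $\dot x$ is the projection of $-F(x)$ onto the tangent cone of $K$ at $x$.*

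**Lemma 2.3.** ([12, 13]) *There are $L_0,\varepsilon_0,c_0>0$ with the following property for all large $d$. Suppose that a randomized algorithm, given value queries to any map $g:[0,1]^d\to[0,1]^d$ that is $L_0$-Lipschitz in the maximum norm, finds with probability at least $2/3$ a point with $\|g(x)-x\|_\infty\le\varepsilon_0$. Then it needs at least $2^{c_0d}$ queries in the worst case.*

A point $\xi$ of a box is a *$\tau$-solution* for a field $G$ if, for every coordinate $\alpha$, we have $G_\alpha(\xi)\ge-\tau$ unless $\xi_\alpha$ is the right endpoint of its interval, and $G_\alpha(\xi)\le\tau$ unless it is the left endpoint.

Suppose that the indices of a matrix $M$ are split into $R$ and $S$, where $R$ may be empty, and that $M_{RR}$ is a P-matrix. We write
$$Y=-M_{RR}^{-1}M_{RS},\qquad \Sigma=M_{SS}+M_{SR}Y,$$
so that $\Sigma$ is the Schur complement. For $\xi=(\xi_R,\zeta)$ and $\omega=\xi_R-Y\zeta$,
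$$(M\xi)_R=M_{RR}\,\omega,\qquad (M\xi)_S=\Sigma\zeta+M_{SR}\,\omega.\tag{1}$$
If $\xi_R$ is a $\tau$-solution for $(M\xi)_R$ on a box containing $Y\zeta$, then $\omega_\alpha(M_{RR}\omega)_\alpha\le\tau|\omega_\alpha|$ for all $\alpha$. Lemma 2.1 then gives
$$\|\omega\|_\infty\le\tau/c.\tag{2}$$

## 3. Main Results

Fix $0\le\vartheta<1/3$ and $0<\beta\le1$.

**Algorithm 1**

INITIALIZATION: Choose $\lambda>0$ and $x_0=y_0\in K$. Set $x_1=P_K(x_0-\lambda F(y_0))$.

For $n\ge1$, perform the following steps.

STEP 1: Set $\bar x_n=x_n+\vartheta(x_n-x_{n-1})$ and $y_n=P_K(\bar x_n-\lambda F(y_{n-1}))$.

STEP 2: Set $\nu_n=\bar x_n-\lambda F(y_{n-1})-y_n$ and $E_n=\{z:\langle\nu_n,z-y_n\rangle\le0\}$.

STEP 3: Set $z_n=P_{E_n}(\bar x_n-\lambda F(y_n))$ and $x_{n+1}=(1-\beta)\bar x_n+\beta z_n$.

This is the algorithm of [1] for (EP), with constant parameters and the initialization used in its experiments. Let $L>0$ be a Lipschitz constant of $F$ on $K$. The adaptive rule of [1], with parameter $\mu$, never changes a step $\lambda\le\mu/L$, so our results also apply to that rule.

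Put $\kappa=\lambda L$, $F_{\max}=\max_K\|F\|$ and
$$v_n=x_{n+1}-x_n,\quad u_n=\bar x_n-z_n,\quad d_n=y_n-y_{n-1},\quad e_n=z_n-y_n,$$
$$Q_n=\|v_n\|^2+\|u_n\|^2+\|d_n\|^2.$$

**Lemma 3.1.** *Let $w>0$ and $\langle\cdot,\cdot\rangle_w=\langle W\cdot,\cdot\rangle$. There are $c,C>0$, depending only on $\vartheta,\beta,w$, such that the following hold for $\kappa\le c$ and $1\le a<b$, with sums over $a<n\le b$:*

(i) $\sum Q_n\le C\sum\|v_n\|^2+CQ_a$;

(ii) $\lambda\sum\langle F(y_n),d_n\rangle_w\le CQ_a-c\sum Q_n$;

(iii) $Q_n\le C\lambda^2F_{\max}^2$ *and* $\lambda^2\operatorname{res}(y_n)^2\le CQ_n$ *for all* $n\ge1$.

*Proof.* We have $\nu_n\in N_K(y_n)$ and $y_n=P_{E_n}(\bar x_n-\lambda F(y_{n-1}))$. Since projections are nonexpansive,
$$\|e_n\|\le\kappa\|d_n\|,\qquad\|u_n-\lambda F(y_n)-\nu_n\|\le2\kappa\|d_n\|.\tag{3}$$
Step 3 gives
$$\beta u_n=\vartheta v_{n-1}-v_n,\qquad x_{n+1}=y_n+e_n+(1-\beta)u_n.\tag{4}$$
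Hence, for $n\ge2$,
$$d_n=v_n-(1-\beta)(u_n-u_{n-1})-(e_n-e_{n-1}).\tag{5}$$
Squaring and summing (5) and the first identity in (4) proves (i), because the terms $e_n$ are absorbed for small $\kappa$.

Since $\langle\nu_n,d_n\rangle_w\ge0$, (3) yields $\lambda\langle F(y_n),d_n\rangle_w\le\langle u_n,d_n\rangle_w+C\kappa Q_n$. Insert (5) and use
$$\sum\langle u_n,v_n\rangle_w\le-\frac{1-\vartheta}{\beta}\sum\|v_n\|_w^2+CQ_a,\qquad-\sum\langle u_n,u_n-u_{n-1}\rangle_w\le\tfrac12\|u_a\|_w^2.$$
The remaining terms are at most $C\kappa(Q_a+\sum Q_n)$. Thus (ii) follows from (i).

By (ii) and Young's inequality,
$$\sum Q_n\le C_1Q_a+C_1\lambda^2F_{\max}^2(b-a).$$
After enlarging $C_1$, the initialization gives $Q_1\le\Theta:=2C_1\lambda^2F_{\max}^2$. If $Q_b>\Theta$, let $a<b$ be the last index with $Q_a\le\Theta$. The last term above is then at most half of the left side, so $Q_b\le2C_1\Theta$. The residual bound follows from (3). ☐

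**Lemma 3.2.** *Let $\mathcal T\subset K$ be compact. Suppose that, for every $t>0$, $\mathcal S_t(\mathcal T)$ lies in the interior of $\mathcal T$ relative to $K$. Then $\sup_n\operatorname{dist}(y_n,\mathcal T)=O(\sqrt\lambda)$ as $\lambda\to0$, uniformly for $x_0\in\mathcal T$.*

*Proof.* Put $a_n=x_n+\frac{\vartheta}{1-\vartheta}v_{n-1}$ and $\bar\lambda=\frac{\beta\lambda}{1-\vartheta}$. Let $a(t)$ be the piecewise affine curve with $a(n\bar\lambda)=a_n$. By (3), (4) and Lemma 3.1(iii), on the $n$-th interval we have $a(t)=y_n+O(\lambda)$ and
$$\dot a=-u_n/\lambda=-F(y_n)-\nu_n/\lambda+O(\lambda),\qquad\|\dot a\|=O(1).$$
For any trajectory $x(t)$ of the semiflow, monotonicity of $N_K$ gives
$$\tfrac{d}{dt}\tfrac12\|a-x\|^2=\langle\dot a-\dot x,y_n-x\rangle+O(\lambda)\le L\|a-x\|^2+O(\lambda).$$
Suppose that $y_m$ is within $O(\lambda)$ of a point $x\in\mathcal T$, as is the case for $m=1$. By Gronwall's inequality,
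$$\|y_n-\mathcal S_{(n-m)\bar\lambda}x\|=O(\sqrt\lambda)\quad\text{for }0\le(n-m)\bar\lambda\le2.$$
The compact set $\bigcup_{1\le t\le2}\mathcal S_t(\mathcal T)$ lies in the interior of $\mathcal T$ relative to $K$. For small $\lambda$, we therefore have $y_n\in\mathcal T$ whenever $1\le(n-m)\bar\lambda\le2$. Restart at such an index with $x=y_n$, and repeat. ☐

We now describe the linear problems that occur inside a multi-market game. A *model* consists of:

- points $\hat x^1,\dots,\hat x^k\in\operatorname{int}X$;
- finitely many coordinates $\alpha$, each owned by one player;
- for each $\alpha$, a number $h_\alpha>0$ and a nonzero vector $b_\alpha$ in the space $(\mathbb R^{m_i})^k$ of its owner $i$.

Vectors with the same owner must be orthogonal and of equal length. With $\mathbf A=\bigoplus_lA(\hat x^l)$, the matrix of the model is
$$M_{\alpha\alpha'}=\langle\mathbf Ab_{\alpha'},b_\alpha\rangle+h_\alpha\delta_{\alpha\alpha'}.$$
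Its diagonal entries can be increased freely and decreased slightly.

To realize a model, take a small $\rho>0$ and write $x=\hat x+\rho\sum_\alpha\xi_\alpha b_\alpha$. Let $t_i$ be $\frac{\rho^2}2\sum h_\alpha\xi_\alpha^2$, summed over the coordinates of $i$, plus the linear function that makes $\nabla_{x_i}J_i(\hat x)=0$. For $\alpha$ owned by $i$ and bounded $\xi$, Taylor's formula gives
$$\frac1{\gamma_i\rho^2}\frac{\partial J_i}{\partial\xi_\alpha}=(M\xi)_\alpha+O(\rho)\quad\text{in the }C^1\text{ norm}.\tag{6}$$

A model is *simple* if each player owns exactly one coordinate. By adding one market at $x\in\operatorname{int}X$, we can add $\epsilon(\langle A_{ij}(x)v_j,v_i\rangle)_{ij}$ to its matrix, for any $v$ and $\epsilon>0$.

**Lemma 3.3.** *Let $w\ne0$. If $WA(x)$ is symmetric for all $x$, or if $\langle WA(x)v,v\rangle\ge0$ for all $x,v$, then every $w_i$ is nonzero.*

*Proof.* Suppose that $w_i\ne0=w_j$. In the first case $w_iA_{ij}=w_jA_{ji}^T=0$. In the second,
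$$w_i\langle A_{ii}v_i,v_i\rangle+w_i\langle A_{ij}v_j,v_i\rangle\ge0$$
for all $v_i,v_j$, so again $A_{ij}=0$. This contradicts (a3) for $I=\{i:w_i\neq0\}$. ☐

**Lemma 3.4.** (i) *Suppose that a real square matrix has a negative principal minor. One can add a positive diagonal matrix to it so that all principal minors are nonzero, the determinant is negative, and deleting one suitable index leaves a P-matrix.*

(ii) *Let $B$ be the matrix of a simple model, with all principal minors nonzero. Define $r=r(B)$ by $r_1=1$ and $(Br)_i=0$ for $i\ne1$. By adding at most $N-1$ markets, one obtains simple models with matrices arbitrarily close to $B$ for which every $r_i$ is nonzero.*

*Proof.* (i) Let $I$ be a minimal index set with a negative minor. Add a small multiple of the identity, so that this minor stays negative and the minors of the proper subsets of $I$ become positive. Then add a large number to each diagonal entry outside $I$. The minor on $J$ now has the sign of the minor on $J\cap I$, the empty minor being $1$. It is therefore negative if $J\supset I$ and positive otherwise. Delete any index in $I$.

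(ii) Suppose that some entry of $r$ vanishes. By (a3), there are $i,j$ with $r_i=0\ne r_j$, a point $x\in\operatorname{int}X$ and vectors $v_i,v_j$ such that $c:=\langle A_{ij}(x)v_j,v_i\rangle\ne0$. Take the other blocks of $v$ to be zero. Add this market with weight $\epsilon$, and adjust $h_j$ so that $B_{jj}$ is unchanged.

The new matrix is $B+\epsilon C$, where the only nonzero entry of $Cr$ is $(Cr)_i=cr_j$. With $R=\{2,\dots,N\}$,
$$\frac{dr_i}{d\epsilon}\Big|_{\epsilon=0}=-(B_{RR}^{-1})_{ii}\,c\,r_j\ne0,$$
because $(B_{RR}^{-1})_{ii}$ is a quotient of principal minors. For small $\epsilon$, the support of $r$ grows and all principal minors keep their signs. Repeat this step. ☐

The next lemma is the key to both classification theorems.

**Lemma 3.5.** *Suppose that* (R) *fails.*

(a) *If* (P) *fails, there is a model on at most $4N$ markets, with coordinates split into $R$ and a pair $S$, such that $M_{RR}$ is a P-matrix and*
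$$\Sigma_{11}<0<\Sigma_{22},\qquad\det\Sigma>0.$$
*No player owns coordinates in both $R$ and $S$. Moreover, there is a positive diagonal matrix $D$, constant on each player's coordinates, such that $\operatorname{tr}(D_S\Sigma)<0$ and the eigenvalues of $D_RM_{RR}$ have positive real parts.*

(b) *If* (T) *fails, there is a model, with coordinates split into $R$ and a pair $S$, such that $M_{RR}$ is a P-matrix and*
$$\Sigma_{11}<0,\qquad\Sigma_{22}<0,\qquad\Sigma_{12}\Sigma_{21}<0.$$

*Proof.* Consider the convex cone in $\mathbb R^N$ generated by the vectors
$$\big(\langle(A(x)v)_i,v_i\rangle\big)_{i=1}^N,\qquad x\in\operatorname{int}X,\ v\text{ arbitrary}.$$
If it missed the open negative orthant, separation would give a nonzero $w\ge0$ with $\langle WA(x)v,v\rangle\ge0$ for all $x,v$. Lemma 3.3 would then imply (R). By Carathéodory's theorem, some sum of at most $N$ generators therefore has all entries negative.

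Taking the numbers $h_i$ small, we obtain a simple model whose matrix satisfies $B\mathbf 1<0$. The matrix $B+\operatorname{diag}(-B\mathbf1)$ is singular. Expanding its determinant in the added positive entries shows that $B$ has a negative principal minor.

Apply Lemma 3.4 and renumber the players. We obtain a simple model on at most $2N-1$ markets such that $\det B<0$, deleting index $1$ leaves a P-matrix $B'$, and $r=r(B)$ has no zero entry. Put
$$\sigma=\det B/\det B'<0,\qquad\ell=r(B^T),\qquad w_i=\ell_i/r_i.$$
In particular, $w_1=1$.

*Case 1: $WA(x)$ is not symmetric at some $x\in\operatorname{int}X$.* The block matrix $(\ell_ir_jA_{ij}(x))=(r_iw_iA_{ij}(x)r_j)$ is then not symmetric either. Hence there are $v,v'$ such that $\ell^TC'r\ne0$, where
$$C'_{ij}=\langle A_{ij}(x)v_j,v_i'\rangle-\langle A_{ij}(x)v_j',v_i\rangle.$$
Take two copies of the model and two further markets at $x$, which makes at most $4N$ markets. Give player $i$ the vectors
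$$(b_i,0,\sqrt\epsilon\,v_i,\sqrt\epsilon\,v_i'),\qquad(0,b_i,-\sqrt\epsilon\,v_i',\sqrt\epsilon\,v_i).$$
They are orthogonal and have equal length. With $C_{ij}=\langle A_{ij}(x)v_j,v_i\rangle+\langle A_{ij}(x)v_j',v_i'\rangle$, the new matrix is
$$M=\begin{pmatrix}B+\epsilon C&\epsilon C'\\-\epsilon C'&B+\epsilon C\end{pmatrix}.$$
Let $S$ consist of the two coordinates of player $1$. For small $\epsilon$, $M_{RR}$ is close to $B'\oplus B'$ and is a P-matrix. Differentiating the Schur complement gives
$$\Sigma=\sigma I+\epsilon\begin{pmatrix}\ell^TCr&\ell^TC'r\\-\ell^TC'r&\ell^TCr\end{pmatrix}+O(\epsilon^2).$$
This proves (b).

For (a), apply Lemma 2.1 to $B'$, use the resulting diagonal matrix on both copies as $D_R$, and take $\epsilon$ small. Then increase the two diagonal entries in $S$ until $\Sigma_{11}=-2\delta$ and $\Sigma_{22}=\delta$, with $\delta>0$ small. Take $D_S=I$.

*Case 2: $WA(x)$ is symmetric for all $x$.* By Lemma 3.3, all $w_i$ are nonzero.

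For (a), some weight is negative because (P) fails, say $w_2<0$. Take $M=B$ and $S=\{1,2\}$. The signs of the minors give $\Sigma_{22}>0$ and $\det\Sigma<0$. The definitions of $r$ and $\ell$ give
$$\Sigma_{21}=-\Sigma_{22}r_2,\qquad\Sigma_{12}=-\Sigma_{22}\ell_2.\tag{7}$$
Thus $\Sigma_{12}\Sigma_{21}=\Sigma_{22}^2r_2^2w_2<0$, and consequently $\Sigma_{11}<0$. Increase $h_1$ until $\Sigma_{11}$ is still negative but $\det\Sigma>0$. Choose $D_R$ by Lemma 2.1, and take $D_1/D_2$ large.

For (b), let $I_\pm=\{i:\pm w_i>0\}$, and let $|W|$ correspond to the weights $|w_i|$. Condition (T) fails for both $w$ and $-w$. Hence both sets are nonempty, and there are $x^\pm\in\operatorname{int}X$ and vectors $v^\pm$ supported on $I_\pm$ with
$$\langle|W|A(x^\pm)v^\pm,v^\pm\rangle<0.$$
After a perturbation, $v_i^\pm\ne0$ for all $i\in I_\pm$. With small $h_i$, these two markets define a simple model with matrix $B_+\oplus B_-$. After its rows are multiplied by $|w_i|$, each block is symmetric and not positive semidefinite. So each block has a negative principal minor.

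Apply Lemma 3.4(i) to both blocks, and call the deleted indices $1\in I_+$ and $2\in I_-$. For $S=\{1,2\}$, the matrix $M_{RR}$ is a P-matrix and $\Sigma_{11},\Sigma_{22}<0$. By Lemma 3.4(ii) and (7), a small perturbation preserves these properties and makes $\Sigma_{21}\ne0$. Finally, $\operatorname{diag}(w)M$ is symmetric for every simple model, so $w_1\Sigma_{12}=w_2\Sigma_{21}$. Therefore $\Sigma_{12}\Sigma_{21}<0$. ☐

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $0\le\vartheta<1/3$ and $0<\beta\le1$.*

(a) *Suppose that* (R) *or* (P) *holds. For every multi-market problem, every $x_0\in K$ and every $0<\lambda\le c/L$, Algorithm 1 satisfies*
$$\sum_{n\ge1}\operatorname{res}(y_n)^2\le C\Big(\frac{\operatorname{diam}K}{\lambda}+F_{\max}\Big)^2.$$
*Here $c,C>0$ depend only on $\vartheta$, $\beta$ and the numbers $w_i/\gamma_i$. In particular, every cluster point of $\{y_n\}$ solves* (EP).

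(b) *Suppose that neither* (R) *nor* (P) *holds. Then there is a multi-market problem with $k\le4N$, convex quadratic costs $t_i$ and polytopes $K_i$ of dimension at most two, which has a unique solution $x^*$ and the following property. There are $\delta>0$ and a nonempty relatively open subset of $K$ such that, for all sufficiently small $\lambda$ and all $x_0$ in that subset,*
$$\|y_n-x^*\|\ge\delta\qquad\text{for all }n.$$

*Proof.* (a) Use the weights $w_i/\gamma_i$, again denoted by $w$. By Lemma 3.1(iii), it suffices to show that
$$\sum Q_n\le C(\operatorname{diam}K+\lambda F_{\max})^2.\tag{8}$$
Under (P),
$$\Phi(y_n)-\Phi(y_{n-1})\le\langle F(y_n),d_n\rangle_w+CL\|d_n\|^2.$$
The oscillation of $\Phi$ on $K$ is at most $CF_{\max}\operatorname{diam}K$, so (8) follows from Lemma 3.1(ii) and (iii).

Under (R), let $x^*$ be a solution. The product structure and the monotonicity of $WF$ give $\langle F(y_n),y_n-x^*\rangle_w\ge0$. By Step 3, $u_n-\lambda F(y_n)$ is a nonnegative multiple of $\nu_n$. Hence $\langle u_n,y_n-x^*\rangle_w\ge0$. Put $\varphi_n=\frac12\|x_n-x^*\|_w^2$. By (3) and (4),
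$$\begin{aligned}C\kappa Q_n&\ge\langle v_n-\vartheta v_{n-1},x_{n+1}-x^*\rangle_w\\&\ge(\varphi_{n+1}-\vartheta\varphi_n)-(\varphi_n-\vartheta\varphi_{n-1})+\tfrac{1-\vartheta}2\|v_n\|_w^2-\vartheta\|v_{n-1}\|_w^2.\end{aligned}$$
By (4) and Lemma 3.1(iii), $\varphi_n\le C(\operatorname{diam}K+\lambda F_{\max})^2$. Summing and using $\vartheta<1/3$ and Lemma 3.1(i) gives (8). The statement on cluster points follows because the graph of $N_K$ is closed.

(b) Take the model of Lemma 3.5(a). Let $\zeta$ range over the rectangle
$$Z=\{|\zeta_1|\le1,\ |\zeta_2|\le R_2\},\qquad\Sigma_{22}R_2>|\Sigma_{21}|.$$
Let $\xi_R$ range over a cube whose interior contains all points within distance $1$ of $YZ$. For small $\rho$, the realization (6) turns this box into a product set $K$ of the required kind.

For the linear field $M\xi$, the only solution is $0$. Indeed, (2) gives $\omega=0$. Hence $(\Sigma+\operatorname{diag}(\mu_1,\mu_2))\zeta=0$, where $\mu_\alpha\ge0$, and $\mu_\alpha=0$ unless $\zeta_\alpha$ is an endpoint. The second row forces $|\zeta_2|<R_2$, so $\mu_2=0$. The determinant is then $\det\Sigma+\mu_1\Sigma_{22}>0$, and $\zeta=0$.

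By compactness, the solutions for the field (6) tend to $0$ as $\rho\to0$. They are therefore interior zeros of that field. Since $M$ is invertible and (6) holds in $C^1$, the only solution for small $\rho$ is $\xi=0$.

Choose the factors $\gamma_i$ so that $\gamma_i/\|b_\alpha\|^2$ equals $D_\alpha$ on $R$ and $\eta D_\alpha$ on $S$, with $\eta>0$ to be fixed. In the coordinates $\xi$, the semiflow has velocity
$$\dot\xi_R=-D_R\big(M_{RR}\omega+O(\rho)\big),\qquad\dot\zeta=-\eta D_S\big(\Sigma\zeta+M_{SR}\omega+O(\rho)\big),$$
except that components pointing out of the box are replaced by zero. In particular, $\dot\zeta=O(\eta)$.

Both eigenvalues of $D_S\Sigma$ have negative real part. Lyapunov's theorem gives positive definite quadratic forms $V_1(\omega)$ and $V_2(\zeta)$ with
$$\langle\nabla V_1,D_RM_{RR}\omega\rangle=\|\omega\|^2,\qquad\langle\nabla V_2,D_S\Sigma\zeta\rangle=-\|\zeta\|^2.$$
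Choose $\delta_2>0$ with $\{V_2\le\delta_2\}\subset\operatorname{int}Z$. Let $\mathcal T$ be the part of the box where $V_1\le\delta_1$ and $V_2\ge\delta_2$. If $R$ is empty, omit $V_1$.

For small $\delta_1$, the constraints on $\xi_R$ are inactive near $\mathcal T$. Near $\mathcal T\cap\{V_2=\delta_2\}$ and $\mathcal T\cap\{V_1=\delta_1\}$, respectively,
$$\dot V_2=\eta\big(\|\zeta\|^2+O(\sqrt{\delta_1}+\rho)\big),\qquad\dot V_1=-\|\omega\|^2+O(\eta+\rho).$$
Choose first $\delta_1$, and then $\eta$ and $\rho$, so small that the first expression is positive and the second is negative. Then $\mathcal T$ satisfies the hypothesis of Lemma 3.2. It is compact, has nonempty interior relative to $K$, and does not contain the solution. That lemma completes the proof. ☐

## 4. Application to oracle complexity

Call a $k$-market problem *normalized* if all $\gamma_i=1$ and each $\nabla t_i$ is bounded by $k$ and $k$-Lipschitz on $K_i$. An algorithm knows the base game and the sets $K_i$. A *query* returns the values and gradients of the private costs at one point of $K$.

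We use the constants of Lemma 2.3, and call $x\in[0,1]^d$ *good* if $\|g(x)-x\|_\infty\le\varepsilon_0$. The use of many copies with different quadratic penalties in the next proof is due to [15, 16].

**Lemma 4.1.** *For $d\ge2$ there are $n$ and $\tau>0$, with $n$ and $1/\tau$ polynomially bounded in $d$, such that every $g$ as in Lemma 2.3 determines a smooth function $\Psi$ on $\mathbb R^n\times\mathbb R^n$ with the following properties:*

(i) *its first and second derivatives on $[-1,2]^{2n}$ are bounded by a polynomial in $d$ that does not depend on $g$;*

(ii) *$\Psi$ and $\nabla\Psi$ can be evaluated with polynomially many queries to $g$;*

(iii) *from any $\tau$-solution for $(\nabla_p\Psi,-\nabla_q\Psi)$ on $[0,1]^{2n}$, a good point can be found with polynomially many queries to $g$.*

*Proof.* We first smooth $g$. Let $\pi$ be the projection onto $[0,1]^d$, and put $\Gamma_0=g\circ\pi-\pi$ and $\eta=\varepsilon_0/(L_0+1)$. Take a smooth $1$-periodic function $\chi:\mathbb R\to[0,1]$ that vanishes near $\mathbb Z$, equals $1$ at distance at least $1/(2d+2)$ from $\mathbb Z$, and has first two derivatives of size $O(d^2)$. For $j=0,\dots,d$, put
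$$\chi_j(x)=\prod_{l=1}^d\chi\Big(\frac{x_l}\eta-\frac j{d+1}\Big).$$
Let $o_j(x)$ be the centre of the cell containing $x$ in the grid $\eta(\mathbb Z^d+\frac j{d+1}\mathbf 1)$.

For each $l$, the $l$-th factor is less than $1$ for at most one $j$. Hence $\sum_j\chi_j\ge1$, and
$$\Gamma(x)=\frac{\sum_j\chi_j(x)\Gamma_0(o_j(x))}{\sum_j\chi_j(x)}$$
is smooth, with polynomially bounded first and second derivatives. The map $\Gamma$ and its derivatives can be evaluated with $d+1$ queries. Also $\|\Gamma\|_\infty\le1$ and $\|\Gamma-\Gamma_0\|_\infty\le\varepsilon_0/2$. Consequently, if $x\in[0,1]^d$ is not good, then for some $l$,
$$\Gamma_l(x)>\tfrac{\varepsilon_0}2,\ x_l<1-\varepsilon_0\qquad\text{or}\qquad\Gamma_l(x)<-\tfrac{\varepsilon_0}2,\ x_l>\varepsilon_0.\tag{9}$$

Let $\delta=d^{-C}$ for a large integer constant $C$, and put $T=\delta^{-3}$ and $\tau=\delta^3$. The variables are $p^{jm},q^{jm}\in\mathbb R^d$ for $1\le j\le d$ and integers $|m|\le T$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
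$$u^{jm}=q^{jm}-p^{jm},\qquad U_j=\sum_m\|u^{jm}\|^2,\qquad H_j=\sum_m\langle\Gamma(p^{jm}),u^{jm}\rangle,$$
$$a_j=\phi(U_j-3d),\qquad s_j=\phi\big(\tfrac12+\Gamma_j(a)/\varepsilon_0\big),$$
$$\Psi=\sum_js_jH_j+\sum_{j,m}\frac{m\delta}2\|u^{jm}\|^2.$$
Properties (i) and (ii) follow from those of $\Gamma$.

Put $\Delta_j=2\sum_iH_i\,\partial s_i/\partial U_j$ and $c_{jm}=m\delta+\Delta_j$. Omitting the indices of $p$ and $u$,
$$\nabla_{q^{jm}}\Psi=s_j\Gamma(p)+c_{jm}u,\qquad\nabla_{p^{jm}}\Psi=s_j\big(D\Gamma(p)^Tu-\Gamma(p)\big)-c_{jm}u.$$
Consider a $\tau$-solution. If $u_l>0$, then $p_l<1$ and $q_l>0$, so both partial derivatives are at least $-\tau$. If $u_l<0$, both are at most $\tau$. Thus
$$|c_{jm}|\,\|u^{jm}\|_\infty\le\tau+s_jP,\tag{10}$$
where $P$ is a polynomial in $d$ independent of $\delta$.

For fixed $j$, the numbers $c_{jm}$ are $\delta$ apart, and $\|u^{jm}\|_\infty\le1$. Hence (10) gives $\sum_m\|u^{jm}\|_\infty=O(P\delta^{-1}\log T)$. It follows that $|\Delta_j|\le P'\delta^{-1}\log T$ for another such polynomial $P'$. For large $C$, we obtain $|\Delta_j|\le T\delta-1$. So, for each $j$, at least $1/\delta$ indices $m$ satisfy $|c_{jm}|\le1$.

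Suppose that no $p^{jm}$ is good. If $s_j=0$, at most two indices $m$ have $|c_{jm}|<\delta$, and (10) gives
$$U_j\le2d+(2T+1)d\tau^2/\delta^2\le3d.$$
Hence $a_j=0$.

If $s_j=1$ and $|c_{jm}|\le1$, then $\|u^{jm}\|_\infty\ge\varepsilon_0/4$. Otherwise, (9) at $p^{jm}$ would give a coordinate with $q_l<1$ and $\partial\Psi/\partial q_l>\varepsilon_0/4$, or one with $q_l>0$ and $\partial\Psi/\partial q_l<-\varepsilon_0/4$. Both are impossible since $\tau<\varepsilon_0/4$. Therefore $U_j\ge\varepsilon_0^2/(16\delta)\ge3d+1$, and $a_j=1$.

These two implications exclude (9) at the point $a$, so $a$ is good. Testing $a$ and all the points $p^{jm}$ proves (iii). ☐

**Theorem 4.1.** *Let Assumption 2.1 hold.*

(a) *If* (R) *or* (T) *holds, a deterministic algorithm finds an $\varepsilon$-equilibrium of every normalized $k$-market problem, for $0<\varepsilon\le1$, with $\mathrm{poly}(k/\varepsilon)$ queries and projections onto the sets $K_i$.*

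(b) *If neither holds, there is $c>0$ such that, for all large $k$, every randomized algorithm that finds a $1/k$-equilibrium of each normalized $k$-market problem with probability at least $2/3$ needs at least $2^{k^c}$ queries in the worst case.*

*The polynomial and the constant $c$ depend only on the base game.*

*Proof.* (a) The numbers $L$, $F_{\max}$ and $\operatorname{diam}K$ are polynomially bounded in $k$. Under (R), apply Theorem 3.1(a).

Under (T), we use regularization as in [9]. Write $\Phi=\Phi(x_+,x_-)$, and let $L_1\ge1$ be a Lipschitz constant of $\nabla\Phi$. Subtract $\frac\mu2\|x_--x_-^0\|^2$, where $x^0\in K$ and $\mu=\varepsilon/(1+\operatorname{diam}K)$. This changes gradients by at most $\varepsilon$.

The maximizer $y(x_+)$ over $x_-$ is now unique and $L_1/\mu$-Lipschitz. The maximum $\varphi(x_+)$ has gradient $\nabla_+\Phi(x_+,y(x_+))$, with Lipschitz constant $L_2=L_1(1+L_1/\mu)$. Projected gradient ascent approximates $y(x_+)$ in both distance and residual. Each constant factor of accuracy costs $O(1+L_1/\mu)$ steps.

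Run projected gradient descent on $\varphi$, with step $1/L_2$ and gradient error at most $\varepsilon$. Each step satisfies
$$\varphi(x_+')\le\varphi(x_+)-\tfrac{L_2}4\|x_+'-x_+\|^2+\varepsilon^2/L_2.$$
Within polynomially many steps, $L_2\|x_+'-x_+\|\le3\varepsilon$. The residual of $\varphi$ at $x_+'$ is then at most $7\varepsilon$. One more inner maximization gives an $O(\varepsilon)$-equilibrium. Rescaling $\varepsilon$ proves (a).

(b) Take $\Psi$ from Lemma 4.1 and $3n$ copies, on disjoint markets, of the model in Lemma 3.5(b). Collect the two distinguished coordinates of the copies into $\zeta_1,\zeta_2\in\mathbb R^{3n}$. Fix a constant $\eta$ such that
$$c_1:=-\eta\Sigma_{12}>0,\qquad0<c_2:=\eta\Sigma_{21}<|\Sigma_{22}|.$$
Impose the constraints
$$\zeta_1=(p,q',0),\qquad\zeta_2=(0,\eta q,q),\qquad p,q\in[0,1]^n,\quad q'\in[-1,2]^n.$$
In each copy, let $\xi_R$ range over a fixed cube containing all possible values of $Y\zeta$. Each constraint involves only one player, so the realization (6) gives a product set $K$ that does not depend on $g$.

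Add $\rho^2f_1$ and $\rho^2f_2$ to the private costs of the owners of $\zeta_1$ and $\zeta_2$, respectively, where
$$f_1=\tfrac{|\Sigma_{11}|}2\big(\|p\|^2+\|q'\|^2\big)+\tfrac{c_1}2\|q'\|^2+\tfrac{c_1}\Lambda\Psi(p,q'),$$
$$f_2=\tfrac12\big(|\Sigma_{22}|(1+\eta^2)-c_2\big)\|q\|^2.$$
By Lemma 4.1(i), these costs are convex on their feasible sets when $\Lambda$ is a sufficiently large power of $d$.

Consider a $\rho^2$-equilibrium. In the box parameters $(\xi_R,p,q',q)$, it is an $O(\rho)$-solution for the players' partial derivatives divided by $\rho^2$. Apply (6), (2) and (1) in each copy. The constants do not depend on $d$, because the copies use disjoint markets. We find that $(p,q',q)$ is an $O(\rho)$-solution for the field
$$\Big(\tfrac{c_1}\Lambda\nabla_p\Psi(p,q'),\quad c_1\big(q'-q+\tfrac1\Lambda\nabla_q\Psi(p,q')\big),\quad c_2(q'-q)\Big).$$
Take $\Lambda$ so large that $\|\nabla\Psi\|_\infty\le\Lambda/2$. For small $\rho$, no coordinate of $q'$ can then equal $-1$ or $2$. Hence, in the maximum norm,
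$$q'-q=-\tfrac1\Lambda\nabla_q\Psi(p,q')+O(\rho).$$
Substitute this in the third component, and use Lemma 4.1(i) to replace $q'$ by $q$ in the arguments of $\nabla\Psi$. Then $(p,q)$ is a $\tau'$-solution for $(\nabla_p\Psi,-\nabla_q\Psi)$, with
$$\tau'\le\mathrm{poly}(d)\,(\Lambda^{-1}+\Lambda\rho).$$
Choose first $\Lambda$ and then $1/\rho$ as powers of $d$ such that $\tau'\le\tau$. Lemma 4.1(iii) now produces a good point.

The number of markets, the bounds and Lipschitz constants of $\nabla t_i$, and $\rho^{-2}$ are all at most $d^{C'}$ for a constant $C'$. Given a large $k$, take $d=\lfloor k^{1/C'}\rfloor$, and add markets with all strategies fixed until there are $k$ of them. The problem is normalized, and $1/k\le\rho^2$. By Lemma 4.1(ii), each query can be simulated with polynomially many queries to $g$. Lemma 2.3 gives the lower bound $2^{c_0d}/\mathrm{poly}(d)$, which exceeds $2^{k^c}$ for a suitable $c>0$. ☐

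For oracle complexity, irreducibility can be removed. Draw an arc $i\to j$ when $A_{ij}\not\equiv0$. Say that a strongly connected component $I$ satisfies (R) or (T) if the submatrices $A_{II}(x)$, $x\in X$, do so with one common weight vector.

**Corollary 4.1.** *Assume only* (a1) *and* (a2). *If every strongly connected component satisfies* (R) *or* (T)*, then conclusion* (a) *of Theorem 4.1 holds. Otherwise conclusion* (b) *holds.*

*Proof.* Order the components so that the field of each depends only on its own variables and those of earlier components. Solve them in this order by the methods of part (a). Later choices do not change earlier residuals.

If a component satisfies neither condition, repeat the proofs of Lemmas 3.3–3.5 and of part (b) with the players of that component. Give every other player the singleton feasible set determined by the base points of the model. ☐

## 5. Illustration

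The criteria can be evaluated in closed form for Cournot markets with $N\ge2$ firms. We use the elementary fact that $\|v\|^2+\langle a,v\rangle\langle b,v\rangle\ge0$ on $\mathbb R^N$ if and only if
$$\|a\|\,\|b\|\le2+\langle a,b\rangle.\tag{11}$$

**Example 5.1.** In the model of [1], $\theta_i=-x_i(\phi_i-\psi_iS)$, with $S=\sum_jx_j$ and $\psi_i>0$. Hence $A=\operatorname{diag}(\psi)(I+\mathbf 1\mathbf 1^T)$, and (P) holds with $w_i=1/\psi_i$. Algorithm 1 with small steps therefore succeeds on every multi-market version, whatever the slopes.

Now let the base game consist of two such markets, with slope vectors $\psi$ and $\psi'$ that are not proportional. No nonzero weight vector makes both blocks symmetric, so (T) fails. Substituting $v_i\mapsto v_i/\sqrt{w_i\psi_i}$ and using (11), we see that (R) holds exactly when some $w>0$ satisfies
$$\Big(\sum_iw_i\psi_i\Big)\Big(\sum_i\frac1{w_i\psi_i}\Big)\le(N+2)^2$$
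together with the same inequality for $\psi'$.

For two firms, this inequality says that $w_1\psi_1/(w_2\psi_2)$ lies in $[7-4\sqrt3,\,7+4\sqrt3]$. So (R) is equivalent to
$$97-56\sqrt3\le\frac{\psi_1\psi_2'}{\psi_2\psi_1'}\le97+56\sqrt3.$$
Inside this interval, Algorithm 1 with small steps solves every multi-market problem. Outside it, every algorithm needs $2^{k^c}$ queries in the worst case.

**Example 5.2.** Let $X_i=[0,b]$ and $\theta_i=-x_iP(S)$, where $P$ is $C^3$, is not affine, and satisfies $P'<0$ on $[0,Nb]$. Then
$$A_{ij}(x)=-P'(S)\big(\delta_{ij}+u_i(x)\big),\qquad u_i(x)=1+x_i\frac{P''(S)}{P'(S)}.$$
The game is irreducible because $u(0)=\mathbf1$. Symmetry of $WA(0)$ forces equal weights, and symmetry everywhere would then force $P''\equiv0$. Thus (T) fails. By (11), convergence of Algorithm 1 with small steps on all multi-market problems and polynomial query complexity are both equivalent to
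$$\sqrt N\,\|u(x)\|\le2+\sum_iu_i(x)\qquad\text{for all }x\in[0,b]^N.$$
For three firms and the concave price $P(S)=a-e^S$, this condition fails at $x=(b,0,0)$ as soon as $b>4$.

## 6. Conclusion

For irreducible $C^3$ games, weighted monotonicity and a weighted potential are the only properties of the interaction that make the small-step Popov algorithm succeed for all multi-market convex private data. Allowing arbitrary algorithms with polynomially many queries adds exactly the adversarial team games. These are worst-case statements over the private data, so a particular instance of any other game may still be easy. We have not determined the smallest number of markets needed in Theorem 3.1(b), or whether the lower bound of Theorem 4.1(b) can be raised to $2^{ck}$.
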